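# An On-Line Universal Algorithm for Sums of Two Trees under Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from $m$ independent samples, with responses obeying a known bound, when the regression function is close to a sum of two piecewise constant functions, each with its own tree of partitions. The basic example is an additive model in two variables with free knots. Nothing is assumed about the distribution of the inputs, so the two components may be arbitrarily close to collinear. We construct a randomized estimator whose mean square error is, up to logarithmic factors and for all $k$ at once, at most the squared error of best approximation with $k$ steps plus $(k+1)/m$. It is computed in $O(m\log^8m)$ arithmetic operations, evaluated in $O(\log^3m)$, and can be maintained on-line with $O(\log^8m)$ operations per sample. This holds although least squares over such sums is NP-hard, and although for some input distributions the ideal thresholding risk in every orthonormal basis is too large by a power of $m$. For $d\ge3$ components we obtain the variance term $(k+1)^{d-1}/m$, which is not optimal.

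**Keywords:** distribution-free regression, additive models, nonlinear approximation, on-line algorithms, expander graphs

## 1. Introduction

Let $\rho$ be an unknown probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x):=E(y\mid x)$. From a sample $\mathbf z$ of $m$ independent observations $(x_i,y_i)$ we want to build a function $f_{\mathbf z}$ for which $\|f_\rho-f_{\mathbf z}\|$ is small, where $\|\cdot\|$ is the norm of $L_2(X,\rho_X)$. The bound $M$ is known and $\rho_X$ is arbitrary.

Binev, Cohen, Dahmen, DeVore and Temlyakov (2005) showed that three requirements can be met together in this setting: nearly optimal rates over nonlinear approximation classes, no knowledge of the class, and a cheap update for each new sample. Their estimator thresholds empirical Haar-type coefficients on a fixed tree of partitions. Consider their class $\mathcal B^s$, whose members are approximated to order $k^{-s}$ on adaptive partitions with $k$ cells. Under a mild additional regularity assumption, the mean square error on this class is $O((\log m/m)^{2s/(2s+1)})$. The marginal is harmless because the spaces attached to the levels of one tree are nested, so their increments are orthogonal and local for every measure. The authors point to the lack of suitable bases of $L_2(X,\rho_X)$ as the main obstacle to wavelet methods in distribution-free regression.

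This obstacle returns as soon as a second tree is present. Consider the additive model

$$g(x)=g_1(x^1)+g_2(x^2),$$

where $g_1,g_2$ are step functions with $k$ break points in all. If $\rho_X$ concentrates near a curve, or on weakly connected clusters, large components can nearly cancel. Exhaustive search still has an error of order $k/m$ up to logarithms. We ask whether a fast on-line algorithm can match it for every marginal. The known efficient methods fall into three groups.

The first fits constants on adaptively chosen rectangles, as in dyadic CART (Donoho, 1997; Blanchard et al., 2007; Chatterjee and Goswami, 2021). Since $g$ may need order $k^2$ rectangles, the variance term becomes $k^2/m$. Approximation order $k^{-s}$ then gives the rate $m^{-s/(s+1)}$.

The second uses greedy or $\ell_1$ methods without assumptions on the marginal. For general dictionaries their guarantees stop at $m^{-1/2}$ (Barron et al., 2008). Total variation penalties are optimal for additive models over balls of bounded variation (Sadhanala and Tibshirani, 2019), but these results do not give the bound $k/m$.

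The third obtains fast rates from additional assumptions. Examples are restricted eigenvalue conditions (Bickel et al., 2009) and, for additive models, two-sided bounds on the joint density (see Ferrere et al., 2026). Badly conditioned designs can be treated if they are Gaussian with a dependency graph of small treewidth (Kelner et al., 2021). Guarantees polynomial in $k$ are available if the active terms are chosen at random (Chandrasekaran et al., 2025). For general designs there are computational lower bounds against estimators with sparse output (Zhang et al., 2014).

We know of no published efficient estimator that attains $k/m$ for two trees and all marginals. The estimator of this paper has the following properties.

(i) It is an explicit function, built in nearly linear time. Evaluating it, and maintaining it when a sample arrives, take polylogarithmic time.

(ii) Its error bounds involve no condition on $\rho_X$, on the sizes of $g_1$ and $g_2$, or on the spacing of their break points.

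(iii) Its rates in expectation and in probability are optimal up to logarithmic factors, for every approximation order $s>0$.

(iv) It uses neither $k$ nor $s$.

At each scale we regard the samples as edges of a graph whose vertices are intervals of the two variables. This view is familiar for two-way effects (Jochmans and Weidner, 2019). We peel the graph into expanders, following Spielman and Teng (2011), with the algorithm of Saranurak and Wang (2019). Edges spoiled by a break point are detected by summing around cycles, a principle used in robust synchronization (see Lerman and Shi, 2022). The scales are combined by a form of Lepski's method (Lepski, 1990; Goldenshluger and Nemirovski, 1997).

Two further ideas make these tools sufficient. The cycle sums are computed from a previous estimate, and we show that the resulting map from old to new estimates contracts the error. Moreover, one short cycle for every edge, with no edge overused in expectation, can be sampled and summed in nearly linear time.

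The result has limitations. The powers of $\log m$ are large, so the bounds concern orders of magnitude and do not describe practical sample sizes. A logarithmic factor also multiplies the approximation error. We do not reach the optimal rate for three or more trees.

Section 2 describes the algorithm and states the main results. Sections 3 and 4 analyze it on a single graph and in general. Section 5 proves the lower bound for orthonormal bases, and Section 6 treats more than two trees.

## 2. The Strategy and the Main Results

The letters $C,c$ denote positive absolute constants. An operation is an arithmetic operation or comparison on real numbers, or the drawing of a uniform random number. Expectations include the randomization of the algorithm.

### 2.1 Sums of Two Trees and Adaptive Approximation

Let $X$ be a measurable space with two measurable real coordinates $x\mapsto x^1$ and $x\mapsto x^2$. A function on $\mathbb R$ has *at most $k$ break points* if it is constant on each component of the complement of some set of at most $k$ points. Let $\Sigma_k$ consist of all functions $g_1(x^1)+g_2(x^2)$ with at most $k$ break points in total, and put

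$$\sigma_k(f):=\inf_{g\in\Sigma_k}\|f-g\|.$$

This setting contains any two trees of partitions of $X$, of any depth. Suppose each cell of a tree has $a$ children, numbered $0,\dots,a-1$, and let $d_j(x)$ be the number of the level $j$ cell containing $x$. Every cell is the preimage of an interval under the coordinate $\sum_jd_j(x)(a+1)^{-j}$. A combination of $k$ cell indicators from two trees therefore belongs to $\Sigma_{2k}$. In particular $\sigma_k(f_1+f_2)=O(k^{-s})$ if each $f_i$ lies in the class $\mathcal B^s$ of its own tree. The algorithm uses the coordinates only through comparisons.

Neither of the two standard methods for one tree extends to $\Sigma_k$. The benchmark for thresholding in an orthonormal basis is the ideal risk of Donoho and Johnstone (1994). It can be much larger than $1/m$ for the indicator of a single cell.

**Proposition 1** *For every sufficiently large $m$ there is a probability measure $\rho_X$ on $[0,1]^2$ with the following property. For every orthonormal basis $(\phi_i)$ of $L_2(\rho_X)$ there is an indicator $f\in\Sigma_2$ of a dyadic strip such that*

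$$\sum_i\min\{\langle f,\phi_i\rangle^2,\,1/m\}\ge c\,(m\log m)^{-2/3}.$$

**Remark 1** Deciding whether given data can be fitted exactly from $\Sigma_k$ is NP-hard. Take a connected graph on $\{1,\dots,K\}$ with terminals $t_1,t_2,t_3$. The least number $\omega$ of edges whose removal separates the terminals is NP-hard to compute (Dahlhaus et al., 1994). Let $v_0,v_1,\dots$ be a walk traversing each edge exactly $2K$ times. Place the response $0$ at $(2i,v_i)$ and $(2i+1,v_i)$, and the response $j$ at $(-1,t_j)$.

In an exact fit, $g_2$ takes distinct values on the terminals, and $g_1$ has a break point in $[2i+1,2i+2]$ whenever $g_2(v_i)\ne g_2(v_{i+1})$. Hence $k\ge2K\omega$. An optimal cut gives a fit with $k\le2K\omega+K$. The least feasible $k$ thus determines $\omega$.

### 2.2 Fitting on an Expander

We fix the parameters

$$L:=\lceil\log_2m\rceil,\quad n:=\lfloor m/L^2\rfloor,\quad \alpha:=c_0L^{-3},\quad T:=\lceil16L/\alpha^2\rceil,\quad \Theta:=\kappa L^2T^4. \tag{1}$$

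The absolute constants $c_0\le1$ and $\kappa\ge1$ are chosen in Section 4. Until $\kappa$ is chosen, the constants $C$ do not depend on it. We assume $m\ge m_0$, where the absolute constant $m_0$ is large enough that, in particular, $T,\Theta\le m$ and $512TL\le n$. For $m<m_0$ the estimator is zero.

A *scale* is a power of two $\lambda$ with $256TL\le\lambda\le n$. Its accuracy and threshold are

$$h=h_\lambda:=16M\sqrt{TL/\lambda},\qquad t=t_\lambda:=\Theta h_\lambda. \tag{2}$$

Let $(V,\mathcal E)$ be a multigraph without loops, with vertex weights $d_u\ge\max\{\lambda,\deg u\}$. Write $d(S):=\sum_{u\in S}d_u$ and assume $d(V)\le8m$. We call the graph an *expander* if, for each $S\subset V$, at least $\alpha\min\{d(S),d(V\setminus S)\}$ edges join $S$ to its complement.

Each edge $e$ has a first endpoint $e^1$ and a second endpoint $e^2$. Put $(\nabla\psi)_e:=\psi_{e^1}-\psi_{e^2}$, let $\nabla^*$ be the transposed matrix, and let $D:=\operatorname{diag}(d_u)$. Then

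$$W:=I-\tfrac12D^{-1}\nabla^*\nabla$$

is the transition matrix of a random walk. A *step* from $u$ traverses each incident edge with probability $1/(2d_u)$, and otherwise rests at $u$. The walk is reversible with respect to $\pi_u:=d_u/d(V)$.

Suppose we are given responses $y\in\mathbb R^{\mathcal E}$ and *pilot values* $p\in[-M,M]^{\mathcal E}$. We compute $\psi\in\mathbb R^V$ as follows.

(a) Draw a root $r$ from $\pi$, compute $\mu_i(u):=W^i(r,u)$ for $0\le i\le T$, and set $\zeta_0(r):=0$. For $i=1,\dots,T$ and each $u$ with $\mu_i(u)>0$, independently select a step into $u$. A step from $u'$ of probability $q$ is selected with probability $\mu_{i-1}(u')q/\mu_i(u)$. Define $\zeta_i(u)$ by adding to $\zeta_{i-1}(u')$ the value $p_e$ if the step traverses $e$ and $u=e^1$, the value $-p_e$ if it traverses $e$ and $u=e^2$, and $0$ if it rests. Put $\zeta:=\zeta_T$.

(b) With the hard threshold $H_t(s):=s\,\mathbf 1_{\{|s|>t\}}$, set

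$$\tilde y_e:=y_e-H_t\big(p_e-(\nabla\zeta)_e\big).$$

(c) Starting from $\psi=0$, repeat $T$ times the update

$$\psi\leftarrow\psi+\tfrac12D^{-1}\nabla^*(\tilde y-\nabla\psi).$$

The quantity thresholded in (b) is a signed sum of pilot values around a closed walk through $e$. Step (c) is damped backfitting. The total cost is $O(T(\#V+\#\mathcal E))$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

**Theorem 1** *Let the graph be an expander. Let $\theta\in\mathbb R^V$ and $v\in\mathbb R^{\mathcal E}$ satisfy $v_e=(\nabla\theta)_e$ for all $e$ outside a set $B$. Suppose that*

$$p=v+\Delta,\qquad y=v+b+w,$$

*where $\Delta$ and $b$ are deterministic, and the $w_e$ are independent, centered, and each confined to an interval of length $2M$. Then there is a random number $\gamma$ such that $Z:=\{u:|\psi_u-\theta_u-\gamma|>h/2\}$ satisfies*

$$E\,d(Z)\le C\Big(T^2\Theta\,\#B+\frac{T^4|\Delta|^2}{\Theta h^2}+\frac{T|b|^2}{h^2}\Big)+\frac{d(V)}{m^2}. \tag{3}$$

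The size of $\theta$ and of the violations on $B$ does not enter (3). The error $\Delta$ of the pilot enters with the small factor $T^4/\Theta$, and this will yield a contraction.

### 2.3 A Universal Algorithm for Two Trees

The algorithm has $L$ *stages*, each using $L$ fresh batches of $n$ samples. A stage turns a pilot function $\bar f:X\to[-M,M]$ into a new function $f^+$. The first pilot is zero, the output of each stage is the pilot of the next, and $f_{\mathbf z}$ is the last output.

Within a stage we build a function $U_\lambda$ for each scale $\lambda$, using the same batches for all scales. Start with $R:=X$ and $U_\lambda:=0$, and treat the batches in turn.

(i) Keep the $N$ samples of the batch whose inputs lie in $R$. In each coordinate, take as cut points the order statistics of ranks $\lambda,2\lambda,\dots$. The *cells* of that coordinate are the cut points, as singletons, and the open intervals that remain.

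(ii) Form the bipartite multigraph whose vertices are the cells of the two coordinates. Each kept sample is an edge from its first cell to its second cell. Give the vertex $u$ the weight $d_u:=\lambda+\deg u$.

(iii) Partition the vertices into expanders by Lemma 1 below, keeping these weights. On each part compute $\psi$ by (a)–(c), using the internal edges, their responses, and the values $p_e:=\bar f(x_e)$.

(iv) If $x\in R$ has its two cells $u^1,u^2$ in the same part, define $U_\lambda(x):=\psi_{u^1}-\psi_{u^2}$. Remove all such points from $R$.

The partitioning may fail with small probability. Any quantity left undefined in that case is set to zero.

To obtain $f^+(x)$, start from $0$ and project successively onto the intervals

$$[\,U_\lambda(x)-2h_\lambda,\ U_\lambda(x)+2h_\lambda\,] \tag{4}$$

in decreasing order of $\lambda$. Finally project onto $[-M,M]$.

Our main result is the following.

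**Theorem 2** *Let $m\ge2$ and let $\rho$ be any probability measure on $X\times[-M,M]$. Then*

$$E\|f_\rho-f_{\mathbf z}\|^2\le C\min_{k\ge0}\Big\{L^9\sigma_k(f_\rho)^2+M^2L^{56}\,\frac{k+1}{m}\Big\}. \tag{5}$$

*The estimator is built in $O(mL^8)$ operations and evaluated at a point in $O(L^3)$ operations.*

*Given $0<\delta\le1/2$, split the sample into $\lceil32\log(1/\delta)\rceil$ equal groups, discarding any remainder. Let $f_{\mathbf z,\delta}$ be the pointwise median of the estimators of these groups. With probability at least $1-\delta$,*

$$\|f_\rho-f_{\mathbf z,\delta}\|^2\le C\min_{k\ge0}\Big\{L^9\sigma_k(f_\rho)^2+M^2L^{56}\,\frac{(k+1)\log(1/\delta)}{m}\Big\}. \tag{6}$$

Taking $k=\lceil m^{1/(2s+1)}\rceil$ gives the rates.

**Corollary 1** *If $\sigma_k(f_\rho)\le Ak^{-s}$ for some $s>0$ and all $k\ge1$, then*

$$E\|f_\rho-f_{\mathbf z}\|^2\le C(A^2+M^2)\,L^{56}\,m^{-\frac{2s}{2s+1}}.$$

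*The same bound, multiplied by $C\log(1/\delta)$, holds for $\|f_\rho-f_{\mathbf z,\delta}\|^2$ with probability at least $1-\delta$.*

The power of $m$ cannot be improved, even for one variable with the uniform marginal. The class contains all step functions of height at most $\min\{A,M\}k^{-s}$ on $k$ equal intervals, and the standard hypercube lower bound applies to these.

### 2.4 Cost and On-Line Implementation

The function $f^+$ is stored as the cut points, part labels and values of $\psi$ for each scale and batch. Its evaluation takes $O(L^2)$ binary searches, hence $O(L^3)$ operations, and does not involve the pilot. Membership in $R$ is decided by the same searches.

For one batch and one scale, sorting, membership tests and pilot values cost $O(nL^3)$. The partition costs $O(nL^7)$, and steps (a)–(c) cost $O(nT)=O(nL^7)$. There are $L^2$ batches and at most $L$ scales. This proves the operation counts in Theorem 2.

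For on-line use we apply global rebuilding (Overmars, 1983). When sample number $2^j$ arrives, start the computation for the first $2^j$ samples and spread it evenly over the next $2^j$ arrivals. Each arrival then costs $O(\log^8m)$ operations in the worst case. At any time $m\ge4$, the last completed estimator uses at least $m/4$ samples. It therefore satisfies (5) with a larger constant, and the final sample size need not be known.

## 3. Proof of Theorem 1

We use two standard facts about reversible chains (Levin and Peres, 2017, Chapters 12 and 13). The eigenvalues of $W$ lie in $[0,1]$, and by Cheeger's inequality the second largest is at most $1-\alpha^2/4$. The spectral expansion then gives

$$\Big|\frac{W^T(u,u')}{\pi_{u'}}-1\Big|\le\frac{(1-\alpha^2/4)^T}{\min\pi}\le8m\,e^{-4L}\le m^{-2}. \tag{7}$$

Here and below $W^T$ is the $T$-th power of $W$.

**The sampled paths.** Following the selected steps backwards from $(u,T)$ gives a path $P_u$ of $T$ steps from $r$ to $u$. The number $\zeta_u$ is the signed sum of $p$ along $P_u$, so $|\zeta_u|\le TM$.

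The selection probabilities telescope. Given $r$, the path $P_u$ thus has the law of the walk from $r$ conditioned to be at $u$ at time $T$. Now draw $u$ independently from $\pi$. The law of $P_u$ has density $\pi_u/W^T(r,u)\le2$ with respect to the stationary walk. Each step of the stationary walk traverses a given edge with probability $1/d(V)$.

Define

$$F:=B\cup\{e:|\Delta_e|>t/(4T)\},\qquad S:=\{u:P_u\text{ uses an edge of }F\}.$$

The preceding observations and Markov's inequality yield

$$E\,d(S)\le2T\,\#F,\qquad \#F\le\#B+16T^2|\Delta|^2/t^2. \tag{8}$$

Put $\theta'_u:=\theta_u-\theta_r$ for $u\notin S$ and $\theta'_u:=\zeta_u$ for $u\in S$. If $u\notin S$, then $\zeta_u-\theta'_u$ is the signed sum of $\Delta$ along a path avoiding $F$. Hence, for all $u$,

$$|\zeta_u-\theta'_u|\le t/4,\qquad|\theta'_u|\le TM+t/4. \tag{9}$$

**The corrected responses.** Write $\tilde y=\nabla\theta'+w+b+\eta$ and $s:=p-\nabla\zeta$. Then

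$$\eta=v-\nabla\theta'-H_t(s)=\big(s-H_t(s)\big)-\Delta+\nabla(\zeta-\theta').$$

By the second expression and (9), every edge satisfies

$$|\eta_e|\le\tfrac32t+|\Delta_e|\le2t+\Delta_e^2/t.$$

Suppose that $e\notin F$ and neither endpoint of $e$ is in $S$. Then $v_e=(\nabla\theta')_e$ and $|s_e|\le|\Delta_e|+t/2\le t$, so the first expression gives $\eta_e=0$. There are at most $\#F+d(S)$ other edges. With (8) we obtain

$$E|\eta|_1\le6Tt\,\#F+|\Delta|^2/t\le C\big(Tt\,\#B+T^3|\Delta|^2/t\big). \tag{10}$$

**The linear step.** Step (c) computes $\psi=K\tilde y$, where

$$K:=\tfrac12QD^{-1}\nabla^*,\qquad Q:=\sum_{i=0}^{T-1}W^i.$$

We need three properties of $K$:

$$K\nabla=I-W^T,\qquad\sum_ud_u|(K\xi)_u|\le T|\xi|_1,\qquad\sum_ud_u(K\xi)_u^2\le\frac T2|\xi|^2. \tag{11}$$

The first is the identity $Q(I-W)=I-W^T$. The second holds because $|\nabla^*\xi|_1\le2|\xi|_1$ and $W$ is a contraction of the weighted space $\ell_1(d)$. For the third, view $K$ as a map from $\ell_2$ to $\ell_2(d)$. Its adjoint is $\frac12\nabla Q$. The product of $K$ with this adjoint is $\frac12(I-W^T)Q$, whose spectrum lies in $[0,T/2]$.

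Set $\gamma:=-\theta_r-\sum_u\pi_u\theta'_u$. By (7) and (9), each entry of $W^T\theta'$ differs from $\sum_u\pi_u\theta'_u$ by at most $m^{-2}(TM+t/4)$. This is at most $h/8$, because $T,\Theta\le m$ and $h\ge16M/\sqrt m$. Thus, for $u\notin S$,

$$|\psi_u-\theta_u-\gamma|\le h/8+|(Kw)_u|+|(Kb)_u|+|(K\eta)_u|.$$

A vertex of $Z$ therefore lies in $S$ or makes one of the last three terms exceed $h/8$.

By the third property in (11), row $u$ of $K$ has squared Euclidean norm at most $T/(2\lambda)$. Hoeffding's inequality and (2) give

$$\operatorname{Prob}\{|(Kw)_u|>h/8\}\le2\exp\Big(-\frac{h^2\lambda}{64M^2T}\Big)=2e^{-4L}\le m^{-2}.$$

Applying Markov's inequality and (11) to the other two terms, we find

$$E\,d(Z)\le E\,d(S)+\frac{d(V)}{m^2}+\frac{32T|b|^2}{h^2}+\frac{8T}{h}E|\eta|_1.$$

Inserting (8), (10) and $t=\Theta h$ proves (3). ∎

## 4. Proof of Theorem 2

We begin with the partition in step (iii). We use the following theorem of Saranurak and Wang (2019). Given a graph with $\ell$ edges and $0<\alpha<1$, a randomized algorithm runs in time $O(\ell\log^4\ell/\alpha)$ and with high probability partitions the vertices so that:

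- $O(\alpha\ell\log^3\ell)$ edges join different parts;
- each part has conductance at least $\alpha$, volumes being measured with the degrees of the whole graph.

The failure probability can be taken to be any fixed negative power of $\ell$.

**Lemma 1** *Let $c_0$ be small enough. Consider a multigraph without loops, with positive integer weights $d_u\ge\deg u$ and $d(V)\le8n$. In $O(nL^7)$ operations, and with probability at least $1-m^{-2}$, one can partition it into expanders so that at most $d(V)/96$ edges join different parts.*

**Proof** Subdivide every edge and attach $d_u-\deg u$ leaves to each vertex $u$. The resulting simple graph has $d(V)$ edges, and $u$ has degree $d_u$ in it. Apply the quoted algorithm to $\lceil n/d(V)\rceil$ disjoint copies, which together have between $n$ and $9n$ edges. On success the parts are connected, so each lies in one copy. Keep the copy with the fewest crossing edges. It has at most $C\alpha L^3d(V)\le d(V)/96$ of them. Restrict its partition to $V$. Every crossing edge of the multigraph has a crossing half, so the required count follows.

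Let $P'$ be a part, $P:=P'\cap V$ and $S\subset P$. Let $S'$ consist of $S$ and its neighbors in $P'$. Each edge from $S'$ to $P'\setminus S'$ is half of a distinct original edge between $S$ and $P\setminus S$. The volumes of $S'$ and $P'\setminus S'$ are at least $d(S)$ and $d(P\setminus S)$. Hence $P$ is an expander. ∎

Next we pass from the sample to $\rho_X$. Let $\mathcal A_\nu$ be the family of sets $\{x:\chi_1(x^1)\ne\chi_2(x^2)\}$, where $\chi_1,\chi_2$ have at most $\nu$ break points in total.

**Lemma 2** *Fix a measurable $R\subset X$ and draw $n$ independent inputs. There is an absolute constant $C_0$ such that, with probability at least $1-m^{-2}$,*

$$\rho_X(A\cap R)\le\frac2n\#\{i:x_i\in A\cap R\}+\frac{C_0\nu L}{n} \tag{12}$$

*for all $1\le\nu\le2n$ and all $A\in\mathcal A_\nu$.*

**Proof** We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). If a family has at most $\mathcal S$ traces on any $2n$ points, then outside an event of probability $4\mathcal Se^{-n\varepsilon^2/4}$, the true and empirical measures of all its members satisfy $P-P_n\le\varepsilon\sqrt P$. This implies $P\le2P_n+\varepsilon^2$.

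The trace of $A\cap R$ is determined by the positions of the break points among the coordinates of the $2n$ points, and by the pattern of equalities among at most $2\nu+2$ values. Thus

$$\mathcal S\le(8n+3)^\nu(2\nu+2)^{2\nu+2}\le e^{C\nu L}.$$

Take $\varepsilon^2=C_0\nu L/n$ with $C_0$ large, and sum over $\nu$. ∎

We enlarge $m_0$ so that every scale satisfies $\lambda\ge16C_0L$. The next lemma is the main estimate.

**Lemma 3** *Fix a pilot $\bar f$, a scale $\lambda$ and $g\in\Sigma_k$. Then*

$$E\,\rho_X\{|U_\lambda-g|>h\}\le CL\Big(\frac{T^2\Theta(k+1)\lambda}{n}+\frac{T^4\|\bar f-g\|^2}{\Theta h^2}+\frac{T\|f_\rho-g\|^2}{h^2}\Big). \tag{13}$$

**Proof** Consider one batch and condition on everything that precedes it, so that $R$ is fixed. Let $R'$ be what remains after step (iv).

There are at most $2N/\lambda$ cut points and at most $4N/\lambda+2$ cells. Hence $d(V)\le6N+2\lambda\le8n$. Each open cell contains fewer than $\lambda$ kept samples, even in the presence of ties. Let $\Omega$ be the event that Lemma 1 succeeds and (12) holds. It has probability at least $1-2m^{-2}$ and does not depend on the responses of the batch.

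We first show that $R$ shrinks. Labeling each cell by its part shows that $R'=A\cap R$ with $A\in\mathcal A_\nu$ and $\nu=\lfloor2N/\lambda\rfloor+1$. The samples in $R'$ are exactly the crossing edges. On $\Omega$, therefore,

$$\rho_X(R')\le\frac{2(6N+2\lambda)}{96n}+\frac{C_0L}{n}\Big(\frac{2N}\lambda+1\Big)\le\frac N{4n}+\frac\lambda{8n}.$$

Since $EN=n\rho_X(R)$, it follows that

$$E\rho_X(R')\le\tfrac12\rho_X(R)+\lambda/n.$$

The set left after all $L$ batches thus has expected measure at most $2^{-L}+2\lambda/n\le3\lambda/n$.

We now estimate the error on $R\setminus R'$. Call a cell *bad* if it is open and contains a break point of the corresponding $g_i$. There are at most $k$ bad cells. Their total weight is at most $2k\lambda$, and they meet at most $k\lambda$ edges.

On every other cell the corresponding $g_i$ is constant. Let $\theta$ equal $g_1$ on such cells of the first coordinate, $-g_2$ on those of the second, and zero on bad cells. Then $g(x_e)=(\nabla\theta)_e$ unless $e$ meets a bad cell.

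Condition on the inputs of the batch and on a successful partition. Apply Theorem 1 to each part, with

$$v_e=g(x_e),\quad\Delta_e=(\bar f-g)(x_e),\quad b_e=(f_\rho-g)(x_e),\quad w_e=y_e-f_\rho(x_e),$$

and with $B$ the internal edges meeting bad cells. Let $Z^*$ be the union of the resulting sets $Z$ and the bad cells.

If $x\in R\setminus R'$ and neither of its cells is in $Z^*$, then $|U_\lambda(x)-g(x)|\le h$. Indeed, both cells lie in one part, so the number $\gamma$ of that part cancels.

The set of points having a given cell $u$ belongs to $\mathcal A_2$. By (12), its intersection with $R$ has measure at most $2d_u/n$. On $\Omega$ we conclude that

$$\rho_X\{x\in R\setminus R':|U_\lambda(x)-g(x)|>h\}\le2d(Z^*)/n.$$

Sum (3) over the parts and average over the inputs. The sums of $|\Delta|^2$ and $|b|^2$ have expectations at most $n\|\bar f-g\|^2$ and $n\|f_\rho-g\|^2$, because the batch is independent of the pilot. The terms $d(V)/m^2$ and the complement of $\Omega$ contribute at most $Cm^{-2}$. Each batch therefore contributes at most $C$ times the bracket in (13). Adding the $L$ batches and the remaining set proves the lemma. ∎

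**Combining the scales.** Fix $x$, and call $\lambda$ *correct* if the interval (4) contains $f_\rho(x)$. Suppose $\lambda$ and all smaller scales are correct. After the projection for $\lambda$, the error is at most $4h_\lambda$. All later projections are onto intervals containing $f_\rho(x)$, so they cannot increase it.

If some scale is incorrect, let $\lambda$ be the least such scale. When $\lambda/2$ is a scale, the final error is at most $4h_{\lambda/2}=4\sqrt2\,h_\lambda$. Otherwise $\lambda<512TL$, and the error is at most $2M\le2\sqrt2\,h_\lambda$. Writing $\lambda_*>n/2$ for the largest scale, we have in all cases

$$|f^+-f_\rho|^2\le16h_{\lambda_*}^2+32\sum_\lambda h_\lambda^2\,\mathbf 1_{\{|U_\lambda-f_\rho|>2h_\lambda\}}.$$

Each summand is at most $h_\lambda^2\mathbf 1_{\{|U_\lambda-g|>h_\lambda\}}+|f_\rho-g|^2$. There are at most $L$ scales, and $h_\lambda^2\lambda=256M^2TL$. Integrating and using Lemma 3, we obtain, conditionally on the pilot,

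$$E\|f^+-f_\rho\|^2\le C_1L^2\Big(\frac{T^3L\Theta M^2(k+1)}n+\frac{T^4}\Theta\|\bar f-g\|^2+T\|f_\rho-g\|^2\Big),$$

where $C_1\ge1$ does not depend on $\kappa$.

**The contraction.** Choose $\kappa:=4C_1$. The middle term becomes

$$\tfrac14\|\bar f-g\|^2\le\tfrac12\|\bar f-f_\rho\|^2+\tfrac12\|f_\rho-g\|^2.$$

Since $T\le CL^7$ and $1/n\le2L^2/m$, we arrive at

$$E\|f^+-f_\rho\|^2\le\tfrac12\|\bar f-f_\rho\|^2+C\Big(L^9\|f_\rho-g\|^2+M^2L^{56}\,\frac{k+1}m\Big). \tag{14}$$

Each stage uses fresh samples, so (14) can be iterated. After $L$ stages the initial error contributes at most $2^{-L}M^2\le M^2/m$. The algorithm does not depend on $g$ or $k$, and taking the infimum over both gives (5). For $m<m_0$, (5) holds because $\|f_\rho\|\le M$.

**The estimate in probability.** Let $f_1,\dots,f_q$ be the estimators of the $q=\lceil32\log(1/\delta)\rceil$ groups. By (5), their mean square errors are bounded by a number $\varepsilon^2$ having the form of the right side of (6). This is also true if the groups have fewer than $m_0$ samples.

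Call $i$ *good* if $\|f_i-f_\rho\|^2\le8\varepsilon^2$. These events are independent and have probability at least $7/8$. By Hoeffding's inequality, at least $3q/4$ indices are good, except with probability $e^{-q/32}\le\delta$.

At every $x$, at least $q/2$ of the values $f_i(x)$ are at least as far from $f_\rho(x)$ as their median is. On the event just described, at least $q/4$ of these have good indices. Hence

$$|f_{\mathbf z,\delta}-f_\rho|^2\le\frac4q\sum_{i\text{ good}}|f_i-f_\rho|^2.$$

Integration gives $\|f_{\mathbf z,\delta}-f_\rho\|^2\le32\varepsilon^2$, which is (6). ∎

## 5. Proof of Proposition 1

Let $J$ be a large power of two, and divide $[0,1]^2$ into $J^2$ equal squares. For $\varepsilon\in\{-1,1\}^{J\times J}$, spread the mass

$$\Gamma_{uv}:=(2+\varepsilon_{uv})/\Lambda$$

uniformly on the square $(u,v)$. The normalizing constant $\Lambda$ is an integer in $[J^2,3J^2]$. Let $a_u$ and $b_v$ be the indicators of the vertical and horizontal strips. Each of these two families is orthogonal, with squared norms at most $3/J$, and $\langle a_u,b_v\rangle=\Gamma_{uv}$.

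Let $1\le N\le J$. Call $\varepsilon$ *compressible* if, in some orthonormal basis, every strip indicator has an $N$-term approximation with error at most $1/(80J)$. We count the compressible matrices.

Take best $N$-term approximations and round their coefficients, which lie in $[-1,1]$, to multiples of $J^{-3}$. We obtain functions $\tilde a_u,\tilde b_v$ whose errors $a'_u:=a_u-\tilde a_u$ and $b'_v:=b_v-\tilde b_v$ have norms at most $1/(40J)$. With $\tilde\Gamma_{uv}:=\langle\tilde a_u,\tilde b_v\rangle$,

$$\Gamma_{uv}-\tilde\Gamma_{uv}=\langle a'_u,b_v\rangle+\langle a_u,b'_v\rangle-\langle a'_u,b'_v\rangle.$$

By Bessel's inequality, the first two matrices on the right have Frobenius norms at most $\sqrt3/(40J)$. The third has norm at most $1/(1600J)$. Their sum has norm less than $1/(10J)$, so

$$\sum_{u,v}(\Lambda\tilde\Gamma_{uv}-2-\varepsilon_{uv})^2\le0.09J^2.$$

The pair $(\Lambda,\tilde\Gamma)$ thus determines a sign matrix that differs from $\varepsilon$ in at most $0.09J^2$ entries. Each pair accounts for at most $2^{J^2/2}$ matrices $\varepsilon$.

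The approximants involve at most $2JN$ basis functions, which we number consecutively. By orthonormality, $\tilde\Gamma$ depends only on the indices and rounded coefficients used. The number of possible pairs is therefore at most

$$3J^2\big(2JN(2J^3+1)\big)^{2JN}\le J^{CJN}.$$

For $N=\lfloor cJ/\log J\rfloor$ with $c$ small, this is less than $2^{J^2/2}$. Some $\varepsilon$ is then not compressible, and we take the corresponding measure.

In any orthonormal basis, some strip indicator $f$ has best $N$-term error greater than $1/(80J)$. If more than $N$ of its coefficients exceed $m^{-1/2}$ in modulus, the sum in Proposition 1 is at least $N/m$. Otherwise it is at least $(80J)^{-2}$. Choosing $J$ of order $(m\log m)^{1/3}$ completes the proof. ∎

## 6. More Than Two Trees

Suppose that $X$ has $d\ge3$ coordinates. Define $\sigma_k^{(d)}$ using sums of $d$ univariate functions with at most $k$ break points in total. Fitting constants on boxes gives a variance term of order $k^d/m$. Theorem 2 saves one power of $k$, still in nearly linear time.

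**Theorem 3** *For fixed $d\ge3$ there is a randomized estimator, built in $O_d(mL^{d+6})$ operations, such that for every $\rho$ on $X\times[-M,M]$ and every $m\ge3$,*

$$E\|f_\rho-f_{\mathbf z}\|^2\le C_d\min_{k\ge0}\Big\{L^9\sigma_k^{(d)}(f_\rho)^2+M^2L^{d+54}\,\frac{(k+1)^{d-1}}m\Big\}.$$

**Proof** Use three subsamples of size $m_1=\lfloor m/3\rfloor$. In each coordinate $i\ge3$, take all values from the first subsample as cut points and form cells as in §2.3. Append empty cells to make their number a power of two. Repeated halving of the ordered list of cells defines dyadic blocks, and products of blocks define *boxes*. Every point lies in $O_d(L^{d-2})$ boxes.

For each box $I$, let $f_I$ be the estimator of Theorem 2 computed from the $N_I$ points of the second subsample that lie in $I$. A partition $\mathcal P$ obtained by recursively halving boxes defines

$$f_{\mathcal P}:=\sum_{I\in\mathcal P}f_I\mathbf 1_I.$$

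There are at most $(4d)^j$ such partitions with $j$ boxes. Select $\mathcal P$ by minimizing the empirical risk on the third subsample plus $C_dM^2\#\mathcal P/m$. The complexity regularization inequality for countable families of functions bounded by $M$ (Barron, 1991) gives, conditionally on the candidates,

$$E\|f_\rho-f_{\mathbf z}\|^2\le C_d\min_{\mathcal P}\big\{\|f_\rho-f_{\mathcal P}\|^2+M^2\#\mathcal P/m\big\}. \tag{15}$$

The minimizer is found by dynamic programming over the boxes containing points of the third subsample, as in Blanchard et al. (2007). Since $\sum_IN_I=O_d(mL^{d-2})$, the total cost is as stated.

Now fix $g=\sum_ig_i(x^i)$ with at most $k$ break points, and mark the cells that contain one. Each coordinate $i\ge3$ splits into $O((k+1)L)$ dyadic blocks, each of which is a marked cell or contains no marked cell. The product partition $\mathcal P$ has $O_d(((k+1)L)^{d-2})$ boxes.

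A fresh point lies in the same open cell as a given break point with probability at most $2/(m_1+1)$. Indeed, among $m_1+1$ exchangeable points it must be strictly the nearest on its side of the break point. The boxes involving a marked open cell therefore contribute at most $CM^2k/m$ to the expected error.

On any other box $I$, the function $g$ coincides with a member of $\Sigma_k$. Apply (5) to $\rho$ conditioned on $I$, and use the binomial bound

$$\rho_X(I)\,E\frac1{N_I+1}\le\frac1{m_1+1}.$$

Conditionally on the first subsample, this gives

$$E\int_I|f_I-f_\rho|^2d\rho_X\le C\Big(L^9\int_I|f_\rho-g|^2d\rho_X+M^2L^{56}\,\frac{k+1}m\Big).$$

Summing over $I$ and inserting the result in (15) proves the theorem. ∎

For $d\ge3$ the samples form a hypergraph, and the path construction of Section 3 has no direct counterpart. We do not know whether the variance term $k/m$ can then be reached in nearly linear time for every marginal.
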